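# Conditional mean residual life estimation without a finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric estimation of the mean residual life (MRL) function given a real covariate. The data are uncensored, and estimation takes place on a rectangle where the covariate density among survivors is bounded above and below. We propose an estimator that cuts the remaining life into dyadic age bands and smooths each band separately. It satisfies a non-asymptotic oracle inequality as soon as the lifetime has a finite mean. With a suitable threshold, this yields the inequality of Brunel and Comte (2011) under a moment of order $2+\delta$ instead of six. We then assume that the log-MRL is $\alpha$-Hölder in the covariate, uniformly over all ages, and that the MRL is at most that of a Pareto law of index $p>1$. The usual rate $n^{-2\alpha/(2\alpha+1)}$ is then attainable if and only if $p>(2\alpha+1)/(\alpha+1)$, a threshold smaller than 2. Above the threshold, our estimator attains this rate knowing only an upper bound on $\alpha$. Below it, the minimax rate is $n^{-2(p-1)/p}$.

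**Keywords:** adaptive methods; covariate; heavy tails; mean residual life; minimax rates; oracle inequality

## 1. Introduction

In insurance and reliability, one often needs the expected remaining duration of a unit of known age and known characteristics. For a lifetime $Y\ge0$ and a covariate $X$, this is the conditional MRL

$$e(y|x)=\mathbb E(Y-y\mid Y>y,X=x)=\frac{\int_y^{\infty}\bar F(t|x)\,dt}{\bar F(y|x)},\tag{1}$$

where $\bar F(\cdot|x)$ is the conditional survival function. The definition requires only a finite mean, and common lifetime models, such as the Pareto and log-logistic laws, may have infinite variance.

Hall and Wellner (1981) studied the MRL without covariates. Semiparametric regression models were considered by Oakes and Dasu (1990) and Zhao, Ma, Lin and Li (2020), and nonparametric estimators by Veraverbeke (2008) and McLain and Ghosh (2011). Efromovich (2024) gives sharp adaptive results for the conditional hazard rate. The closest work to ours is that of Brunel and Comte (2011). Their Theorem 3.1 states that a penalised contrast estimator satisfies, on a compact rectangle $A$,

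$$\mathbb E\|\tilde e-e\|_A^2\le C\inf_m\Big(\|e-e_m\|_A^2+\frac{D_m}{n}\Big)+\frac{C'}n.\tag{2}$$

Here $e_m$ is the projection of $e$ on a tensor product of piecewise polynomial spaces, whose dimension in $x$ is $D_m\le\sqrt n/\log n$. They assume in particular that $\mathbb E(Y^6)<\infty$. They deduce the rate $n^{-2\alpha/(2\alpha+1)}$ when $e$ has regularity $\alpha>1/2$ in $x$ and regularity larger than 1 in $y$.

At a fixed age, (1) is a regression function among the survivors, so the regression literature is also relevant. Baraud (2000, 2002) proves model selection bounds under error moments of order larger than 2. Li and Neykov (2026) characterise minimax rates under a bounded conditional variance. For moments of order $p<2$, Baraud and Maillard (2025) obtain an $\ell_1$ bound in which $(D/n)^{1-1/p}$ replaces $(D/n)^{1/2}$, and this leads to slower rates. Medians avoid the slowdown when the noise is additive and independent of the covariate (Brown, Cai and Zhou 2008), but the MRL has no such structure.

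In this paper, we use instead the link between the MRL at different ages. Under the design condition of Brunel and Comte, we obtain three results.

1. We prove an oracle inequality under a finite mean only. When $\mathbb E(Y^{2+\delta})<\infty$ and a threshold is large enough, it implies (2), with no approximation error in $y$.
2. Suppose that $\log e(y|\cdot)$ is $\alpha$-Hölder uniformly over *all* ages, and that $e$ is bounded by a Pareto MRL of index $p$. Then the same estimator has rate $n^{-2\alpha/(2\alpha+1)}$ whenever $p>(2\alpha+1)/(\alpha+1)$. This includes laws of infinite variance.
3. We show that this threshold is exact, and we find the minimax rate below it. If regularity is imposed only at the ages of interest, every estimator is polynomially slower for $p<2$.

To our knowledge, this threshold has not been identified before. Several of our tools are classical. Block thresholding is taken from Hall, Kerkyacharian and Picard (1998) and Cai (1999), and preliminary binning from Brown et al. (2008). Truncation before thresholding appears in Delyon and Juditsky (1996).

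Section 2 describes the estimator. Section 3 contains the oracle inequality, the rates and their optimality. Examples are given in Section 4 and proofs in Section 5.

## 2. Estimation strategy

### 2.1. Decomposition over age bands

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and estimate $e$ on $A=[0,1]\times[0,\tau]$, where $\tau>0$. We write $e_y=e(y|\cdot)$. The norms of $\mathbb L^2([0,1])$ and $\mathbb L^2(A)$ are $\|\cdot\|$ and $\|\cdot\|_A$.

For $k\ge0$ and $t\ge0$, let

$$\Delta_k(t)=\min\{(t-2^k+1)_+,\,2^k\},\qquad s_k(x)=\mathbb E(\Delta_k(Y-y)\mid Y>y,X=x).$$

Thus $s_k$ is the expected time that a survivor at age $y$ spends in the band $[y+2^k-1,\,y+2^{k+1}-1]$. We omit its dependence on $y$. Since $\sum_k\Delta_k(t)=t$, we have

$$e_y=\sum_{k\ge0}s_k.$$

Each $s_k$ is the regression function of a bounded variable. Remote bands are noisy, but their contribution is small, so they can be smoothed more heavily in $x$.

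### 2.2. Assumptions and collections of linear spaces

Let $f_X$ be the density of $X$, and set $\bar F_1(x,y)=f_X(x)\bar F(y|x)$. We make two assumptions.

**(H1)** There exist $\bar F_0,f_1>0$ such that $\bar F_1(x,\tau)\ge\bar F_0$ and $f_X(x)\le f_1$ for $x\in[0,1]$.

**(H2)** $\mathbb E(Y\mathbf 1_{\{X\in[0,1]\}})\le M<\infty$.

Assumption (H1) is Assumption (A1) of Brunel and Comte, with $\tau$ the right endpoint of their age interval.

Fix a degree $r\ge0$. Let $V_j$ be the space of piecewise polynomials of degree at most $r$ on the regular partition of $[0,1]$ into $2^j$ intervals. Let $P_j$ be the orthogonal projector on $V_j$, and set $\Pi_j=P_j-P_{j-1}$ with $P_{-1}=0$. With $D_j=(r+1)^22^j$, which is $r+1$ times the dimension of $V_j$, the Legendre basis gives

$$\|u\|_\infty^2\le D_j\|u\|^2\quad(u\in V_j),\qquad\text{and hence}\qquad\|\Pi_ju\|\le\sqrt{D_j}\,\|u\|_1\quad(u\in\mathbb L^1).\tag{3}$$

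Let $N=2^J$ be the largest power of two not exceeding $n/\log^2n$. Let $I_1,\dots,I_N$ be the regular partition of $[0,1]$ into cells of length $h=1/N$. We denote by $b_N(u)$ the $\mathbb L^2$ distance from $u$ to the histograms on these cells.

For fixed $y$, let $\bar u$ be the histogram of the cell averages of $u$ for the weight $\bar F_1(\cdot,y)$. It is the orthogonal projection of $u$ for this weight, so (H1) gives

$$\|\bar u-u\|^2\le (f_1/\bar F_0)\,b_N^2(u).\tag{4}$$

### 2.3. Definition of the estimator

Fix $y\in[0,\tau]$ and set

$$\mathcal R_l=\{i:X_i\in I_l,\ Y_i>y\},\qquad n_l=|\mathcal R_l|,\qquad\nu=N\min_ln_l.$$

If $\nu=0$, take $\tilde e_y=0$. Otherwise, define

$$\hat s_k=\sum_{l}\frac{\mathbf 1_{I_l}}{n_l}\sum_{i\in\mathcal R_l}\Delta_k(Y_i-y),\qquad \hat q_k=\sum_l\frac h{n_l}\sum_{i\in\mathcal R_l}\mathbf 1_{\{Y_i-y>2^k-1\}}.$$

With $x_{jk}=10(j+k+1)$, the thresholds are

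$$t_{jk}=\kappa\sqrt{\frac{D_j}{\nu}}\Big(2^k\sqrt{(k+1)\hat q_k}+2^{-k}+\frac{2^kx_{jk}}{\sqrt\nu}\Big).$$

Let $\mathcal S_t(z)=(1-t/\|z\|)_+z$, which minimises the penalised contrast $u\mapsto\|z-u\|^2+2t\|u\|$. For a tuning constant $K\ge0$, our estimator is

$$\hat\theta_j=\sum_{k:\,2^k\le n}\mathcal S_{t_{jk}}(\Pi_j\hat s_k),\qquad \tilde e_y=\tilde e(y|\cdot)=\sum_{j=0}^J\mathcal S_{K\sqrt{D_j/n}}(\hat\theta_j).\tag{5}$$

The first thresholding selects the resolution within each band. The second is useful when $e_y$ is smooth although the individual $s_k$ are not.

## 3. Oracle inequality and rates of convergence

### 3.1. MISE bound

Set

$$\pi_k=\mathbb P(X\in[0,1],\,Y>2^k-1),\qquad v_k=2^k\sqrt{(k+1)\pi_k}+2^{-k},$$

and

$$B_j(y)=\sum_{k\ge0}\min\Big\{\|\Pi_j\bar s_k\|,\ v_k\sqrt{D_j/n}\Big\}.$$

The quantity $B_j(y)$ bounds the error at level $j$ of an oracle that decides, band by band, whether to estimate the component or to discard it.

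**Theorem 3.1.** *Assume (H1) and (H2). There is a numerical constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all $n\ge3$, $K\ge0$ and $y\in[0,\tau]$,*

$$\mathbb E\|\tilde e_y-e_y\|^2\le C\Big\{\inf_{m\ge0}\Big(\|e_y-P_me_y\|^2+\frac{K^2D_m}n\Big)+\sum_{j=0}^J\Big(C_1B_j(y)-K\sqrt{\frac{D_j}n}\Big)_+^2+b_N^2(e_y)+\frac1n\Big\}.\tag{6}$$

*The constants $C$ and $C_1$ depend only on $\kappa,r,\bar F_0,f_1$ and $M$.*

From now on, $\kappa\ge\kappa_0$ is fixed. The sum over $j$ is the price of heavy tails. It vanishes for large $K$ when $\Lambda=\sum_kv_k$ is finite. By Markov's inequality, $\Lambda<\infty$ whenever $\mathbb E(Y^{2+\delta})<\infty$ for some $\delta>0$.

**Corollary 3.1.** *Assume (H1), (H2), $\Lambda<\infty$ and $K\ge C_1\Lambda$. For every interval $A_2\subset[0,\tau]$,*

$$\mathbb E\int_{A_2}\|\tilde e_y-e_y\|^2dy\le C\inf_{m}\Big(\int_{A_2}\|e_y-P_me_y\|^2dy+\frac{D_m}n\Big).\tag{7}$$

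*The infimum is over $m\ge0$ with $2^m\le\max(\sqrt n,\,n/\log^4n)$, and $C$ now also depends on $K,\Lambda$ and $\tau$.*

The projection $e_m$ in (2) belongs to $V_m$ at each age, so (7) implies (2). Assumptions (A0), (A2) and (A3) of Brunel and Comte are not needed. As for their penalty, the admissible values of $K$ depend on the tail of $Y$ and on $\bar F_0$.

If the bias term in (7) is $O(2^{-2m\alpha})$, the rate is $n^{-2\alpha/(2\alpha+1)}$. This holds for every $\alpha>0$, with no regularity in $y$.

### 3.2. Rates of convergence on Hölder classes

For $\alpha>0$ and $d=\lceil\alpha\rceil-1$, let

$$[u]_\alpha=\sum_{i=1}^{d}\|u^{(i)}\|_\infty+\sup_{x\ne x'}\frac{|u^{(d)}(x)-u^{(d)}(x')|}{|x-x'|^{\alpha-d}},\qquad\|u\|_{(\alpha)}=\|u\|_\infty+[u]_\alpha.$$

Fix $a,L>0$. For $p>1$, let $\mathcal P(\alpha,p)$ be the class of laws that satisfy (H1) and the following two conditions.

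**(E1)** $0<e(y|x)\le(a+y)/(p-1)$ for all $x\in[0,1]$ and $y\ge0$.

**(E2)** $[\log e_y]_\alpha\le L$ for all $y\ge0$.

Equality in (E1) corresponds to the Pareto survival function $(1+y/a)^{-p}$, whose variance is infinite for $p\le2$. Condition (E1) implies (H2). Condition (E2) also concerns ages outside $A$, so it does not follow from regularity on $A$. Put

$$\beta=\frac{2\alpha}{2\alpha+1},\qquad p_\alpha=\frac{2\alpha+1}{\alpha+1}\in(1,2).$$

Note that $p>p_\alpha$ if and only if $2(p-1)/p>\beta$.

**Theorem 3.2.** *Let $0<\alpha\le r+1$ and $p>1$, and fix any $K\ge0$. There is a constant $C$, independent of $n$, such that*

$$\sup_{\mathcal P(\alpha,p)}\ \sup_{0\le y\le\tau}\mathbb E\|\tilde e_y-e_y\|^2\le C\begin{cases}n^{-\beta}&\text{if }p>p_\alpha,\\ n^{-2(p-1)/p}(\log n)^{2\lceil\alpha\rceil+3}&\text{if }p\le p_\alpha.\end{cases}$$

With $K=0$, for instance, the estimator uses none of $\alpha,p,a,L,\bar F_0,f_1$.

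### 3.3. Optimality

Let $\mathfrak R_n(\mathcal P)=\inf_{\hat e}\sup_{\mathcal P}\mathbb E\|\hat e-e\|_A^2$ be the minimax risk. Let $\mathcal P_\tau(\alpha,p)$ be the larger class in which (E2) is required only for $y\le\tau$.

**Theorem 3.3.** *Let $\alpha>0$, $p>1$, $f_1\ge1$ and $\bar F_0\le(1+\tau/a)^{-p}$. As $n\to\infty$, the following hold.*

*(i) If $p>p_\alpha$, then $\mathfrak R_n(\mathcal P(\alpha,p))\asymp n^{-\beta}$.*

*(ii) If $p<p_\alpha$, then $\mathfrak R_n(\mathcal P(\alpha,p))\asymp n^{-2(p-1)/p}$.*

*(iii) If $p=p_\alpha$, then $n^{-\beta}\log n\lesssim\mathfrak R_n(\mathcal P(\alpha,p))\lesssim n^{-\beta}\log^2n$.*

*(iv) If $p<2$, then $\mathfrak R_n(\mathcal P_\tau(\alpha,p))\gtrsim n^{-2\alpha(p-1)/(\alpha p+p-1)}$.*

Thus the rate $n^{-\beta}$ is attainable on $\mathcal P(\alpha,p)$ if and only if $p>p_\alpha$. The rate in (ii) is the familiar one for estimating a single heavy-tailed mean (see Devroye, Lerasle, Lugosi and Oliveira 2016), so the covariate then costs only a constant factor.

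The exponent in (iv) is strictly smaller than both $\beta$ and $2(p-1)/p$. The gain therefore comes from regularity at later ages. No result that assumes regularity only at the ages of interest can provide it.

**Remark 3.1.** The upper bounds in (ii) and (iii) use a second estimator, built in Section 5.6, which depends on the parameters of the class. In these two cases, we prove only that (5) is optimal up to a power of $\log n$. A factor $\log n$ also remains between the two bounds in (iii).

## 4. Examples

In both examples, $f_X$ is bounded above and below on $[0,1]$.

### 4.1. Accelerated failure time model

Example 3 of Brunel and Comte is the log-logistic model $\bar F(y|x)=(1+y^2\mathrm e^{-2\mu(x)})^{-1}$, with $\mu$ affine. Here $\mathbb E(Y^2)=\infty$, so their theorem does not apply. We have

$$e(y|x)=\mathrm e^{\mu(x)}g(y\mathrm e^{-\mu(x)}),\qquad g(t)=(1+t^2)\arctan(1/t)\le t+\pi/2.$$

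Hence (E1) holds with $p=2$. All derivatives of $v\mapsto\log g(\mathrm e^v)$ are bounded, so (E2) holds for every $\alpha$ and a suitable $L$. Theorem 3.2 gives the rate $n^{-\beta}$ for every $\alpha\le r+1$.

### 4.2. Pareto model with a varying tail index

Let $\bar F(y|x)=(1+y/\sigma(x))^{-\gamma(x)}$, where $\sigma>0$ and $\gamma\ge p>1$ are $\alpha$-Hölder. Then $e(y|x)=(\sigma(x)+y)/(\gamma(x)-1)$, and (E1) and (E2) hold for suitable $a$ and $L$.

For $\alpha=1$, the threshold is $p_\alpha=3/2$. With $p=8/5$, the estimator has rate $n^{-2/3}$, whereas no estimator is faster than $n^{-6/11}$ on $\mathcal P_\tau(1,8/5)$.

## 5. Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n,j,k$ or $y$.

### 5.1. Two lemmas

The first lemma is a form of Talagrand's inequality. It follows from Theorem 1.1 of Klein and Rio (2005).

**Lemma 5.1.** *Let $\xi_i$ be independent centred vectors in a Euclidean space, with $\|\xi_i\|\le b$. Set $\zeta=\sum_i\xi_i$ and $\omega^2=\sup_{\|u\|\le1}\mathbb E\langle\zeta,u\rangle^2$. There is a numerical constant $c_0$ such that, for all $x>0$,*

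$$\mathbb P\Big(\|\zeta\|>c_0\{(\mathbb E\|\zeta\|^2)^{1/2}+\omega\sqrt x+bx\}\Big)\le \mathrm e^{-x}.$$

**Lemma 5.2.** *For all $\theta,\xi$ and $t\ge0$,*

$$\|\mathcal S_t(\theta+\xi)-\theta\|\le\min(\|\theta\|,2t)+(\|\xi\|-t)_+.$$

*Proof.* As a proximal map, $\mathcal S_t$ is 1-Lipschitz. Replacing $\xi$ by its projection on the ball of radius $t$, we may therefore assume $\|\xi\|\le t$.

Let $z=\theta+\xi$. The bound $2t$ follows from $\|\mathcal S_t(z)-z\|\le t$. If $\mathcal S_t(z)=0$, the error equals $\|\theta\|$. Otherwise, put $\lambda=1-t/\|z\|>0$. Then $\langle z,\theta\rangle\ge\|z\|^2-t\|z\|=\lambda\|z\|^2$, so that $\|\lambda z-\theta\|^2\le\|\theta\|^2-\lambda^2\|z\|^2$. ∎

### 5.2. Proof of Theorem 3.1

Fix $y$, and assume $e_y\in\mathbb L^2$, since otherwise the right side of (6) is infinite. Set

$$\theta_{jk}=\Pi_j\bar s_k,\qquad\theta_j=\sum_k\theta_{jk}=\Pi_j\bar e_y.$$

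Since $\bar e_y\in V_J$, we have $\bar e_y=\sum_{j\le J}\theta_j$. Define also

$$q_{kl}=\mathbb P(Y-y>2^k-1\mid Y>y,X\in I_l),\qquad q_k=h\sum_lq_{kl}.$$

By (H1) and (3),

$$q_k\le\pi_k/\bar F_0,\qquad\|\theta_{jk}\|\le2^k\sqrt{D_j}\,q_k.\tag{8}$$

**Step 1: the numbers at risk.** Let $\Omega=\{\nu\ge n\bar F_0/2\}$. Each $n_l$ is binomial with mean at least $nh\bar F_0\ge\bar F_0\log^2n$. Chernoff's bound gives $\mathbb P(\Omega^c)\le n\exp(-\bar F_0\log^2n/8)$.

We always have $\|\tilde e_y\|^2\le4n^2(J+1)$ and $\|\bar e_y\|\le MN/\bar F_0$. Consequently,

$$\mathbb E(\|\tilde e_y-\bar e_y\|^2\mathbf 1_{\Omega^c})\le C/n.\tag{9}$$

In Steps 2 and 3, we condition on $\mathcal R_1,\dots,\mathcal R_N$ and assume that $\Omega$ holds. The variables $Y_i$, $i\in\bigcup_l\mathcal R_l$, are then independent. For $i\in\mathcal R_l$, their law is that of $Y$ given $\{Y>y,X\in I_l\}$.

**Step 2: deviations in one band.** Fix $j\le J$ and $k$ with $2^k\le n$, and write $D=D_j$. We have

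$$\zeta_{jk}:=\Pi_j\hat s_k-\theta_{jk}=\sum_l\sum_{i\in\mathcal R_l}\frac{\Pi_j\mathbf 1_{I_l}}{n_l}\,\varepsilon_i,$$

where the $\varepsilon_i$ are independent and centred, $|\varepsilon_i|\le2^k$, and $\operatorname{Var}\varepsilon_i\le4^kq_{kl}$.

Since $h/n_l\le1/\nu$, (3) shows that each summand has norm at most $2^k\sqrt D/\nu$, and that $\mathbb E\|\zeta_{jk}\|^2\le4^kDq_k/\nu$. For a unit vector $u$ in the range of $\Pi_j$, the Cauchy–Schwarz inequality and (3) give

$$\mathbb E\langle\zeta_{jk},u\rangle^2\le4^k\sum_l\frac{q_{kl}}{n_l}\Big(\int_{I_l}u\Big)^2\le\frac{4^k}\nu\sum_lq_{kl}\int_{I_l}u^2\le\frac{4^k}\nu\min(1,Dq_k).$$

By Lemma 5.1, for every $x>0$, with probability at least $1-\mathrm e^{-x}$,

$$\|\zeta_{jk}\|\le c_02^k\sqrt{\frac D\nu}\Big(\sqrt{q_k}+\sqrt{x\min(q_k,1/D)}+\frac x{\sqrt\nu}\Big).\tag{10}$$

Integrating this tail bound gives $\mathbb E\|\zeta_{jk}\|^4\le C(4^kD/\nu)^2$.

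Next, $\hat q_k$ is a sum of independent Bernoulli variables with weights at most $1/\nu$, and its mean is $q_k$. By Bernstein's inequality, $|\hat q_k-q_k|\le\sqrt{2q_kx/\nu}+x/\nu$ with probability at least $1-2\mathrm e^{-x}$. Distinguishing the cases $q_k\le x/\nu$ and $q_k>x/\nu$, we deduce

$$|\sqrt{\hat q_k}-\sqrt{q_k}|\le3\sqrt{x/\nu}.\tag{11}$$

Take $x=x_{jk}$, and let $G_{jk}$ be the event on which (10) and (11) both hold. Then $\mathbb P(G_{jk}^c)\le3\mathrm e^{-x}$. With a numerical constant $c_1$, we have

$$x\le90(k+1)\quad\text{if }j<8k,\qquad\qquad2^kx\,2^{-j/2}\le c_12^{-k}\quad\text{if }j\ge8k.\tag{12}$$

In both cases, since $D\ge2^j$, the term $2^k\sqrt{x\min(q_k,1/D)}$ is at most a numerical multiple of $2^k\sqrt{(k+1)q_k}+2^{-k}$. Now use (11), the inequality $k+1\le x$, and (8). There is a numerical $\kappa_0$ such that, for $\kappa\ge\kappa_0$,

$$\|\zeta_{jk}\|\le t_{jk}\le C\sqrt{D/n}\,\big(v_k+2^kx/\sqrt n\big)\quad\text{on }G_{jk}.\tag{13}$$

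**Step 3: the error at one level.** We first check that

$$\min\{\|\theta_{jk}\|,\ 2^k\sqrt D\,x/n\}\le Cv_k\sqrt{D/n}.\tag{14}$$

If $j\ge8k$, this follows from (12) and $2^j\le n$. If $j<8k$, bound the minimum by the geometric mean of its two terms. By (8), this mean is at most $2^k\sqrt{Dq_kx/n}$, and (12) gives (14).

Lemma 5.2, (13) and (14) show that, on $G_{jk}$,

$$\|\mathcal S_{t_{jk}}(\Pi_j\hat s_k)-\theta_{jk}\|\le C\min\{\|\theta_{jk}\|,\ v_k\sqrt{D/n}\}.$$

The bands with $2^k>n$ are estimated by zero, and their errors obey the same bound. Indeed, Markov's inequality gives $q_k\le M/(n\bar F_0)$, so that $\|\theta_{jk}\|\le Cv_k\sqrt{D/n}$ by (8).

On $G_{jk}^c$, the error is at most $2t_{jk}+\|\zeta_{jk}\|$. We always have $t_{jk}\le C2^kx\sqrt{D/\nu}$. By the fourth moment bound and the Cauchy–Schwarz inequality,

$$\Big(\mathbb E\big[(2t_{jk}+\|\zeta_{jk}\|)^2\mathbf 1_{G_{jk}^c}\big]\Big)^{1/2}\le C2^kx\sqrt{D/n}\;\mathrm e^{-x/4}\le C2^{-j-k}/\sqrt n.$$

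We sum over $k$ and apply Minkowski's inequality. This gives variables $Z_j\ge0$ such that

$$\|\hat\theta_j-\theta_j\|\le C_1B_j(y)+Z_j\quad\text{on }\Omega,\qquad\mathbb E(Z_j^2\mathbf 1_\Omega)\le C4^{-j}/n.$$

**Step 4: conclusion.** Apply Lemma 5.2 with $t=K\sqrt{D_j/n}$. The levels are orthogonal, so on $\Omega$,

$$\|\tilde e_y-\bar e_y\|^2\le3\sum_{j=0}^J\Big\{\min\Big(\|\theta_j\|^2,\frac{4K^2D_j}n\Big)+\Big(C_1B_j(y)-K\sqrt{\frac{D_j}n}\Big)_+^2+Z_j^2\Big\}.$$

For every $m$, the sum of the minima is at most $\|\bar e_y-P_m\bar e_y\|^2+8K^2D_m/n$. Moreover,

$$\|\bar e_y-P_m\bar e_y\|\le\|e_y-P_me_y\|+\|\bar e_y-e_y\|.$$

Taking expectations and using (4) and (9) proves (6). ∎

### 5.3. Proof of Corollary 3.1

Since $B_j(y)\le\Lambda\sqrt{D_j/n}$, the sum over $j$ in (6) is zero.

For $u\in V_m$, we have $b_N(u)\le C2^mN^{-1}\|u\|$. This is trivial for $m>J$. For $m\le J$, it follows from Poincaré's inequality on each cell and the bound $\|u'\|\le C2^m\|u\|$ for the piecewise derivative.

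Jensen's inequality and (H1) give $\|e_y\|^2\le\mathbb E(Y^2\mathbf 1_{\{X\in[0,1]\}})/\bar F_0\le4\Lambda^2/\bar F_0$. Hence

$$b_N^2(e_y)\le2\|e_y-P_me_y\|^2+C4^m/N^2.$$

In the stated range, $2^m\le CN^2/n$, so the last term is at most $CD_m/n$. Integrating (6) over $A_2$ gives (7). ∎

### 5.4. Regularity of the band functions

We use two elementary properties of Hölder norms. First, $\|uv\|_{(\alpha)}\le C\|u\|_{(\alpha)}\|v\|_{(\alpha)}$. Second, suppose that the derivatives of $\phi$ of orders $1,\dots,\lceil\alpha\rceil$ are bounded by $b$ on the range of $u$. The chain rule then gives

$$[\phi\circ u]_\alpha\le Cb\,[u]_\alpha(1+[u]_\alpha)^{\lceil\alpha\rceil-1}.\tag{15}$$

For $y\in[0,\tau]$, put $y_k=y+2^k-1$ and

$$u_k(x)=\exp\Big(-\int_{y_k}^{y_{k+1}}\frac{dt}{e(t|x)}\Big),\qquad R_k=\sum_{i\ge k}s_i.$$

**Lemma 5.3.** *Uniformly over $\mathcal P(\alpha,p)$, $y\in[0,\tau]$ and $k\ge0$:*

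*(a) $R_k=e_yu_0\cdots u_{k-1}\le C2^{-k(p-1)}$, and $s_k=R_k(1-u_k)$;*

*(b) $\|s_k\|_{(\alpha)}\le C(k+1)^{\lceil\alpha\rceil}2^{-k(p-1)}$;*

*(c) $\|e_y\|_{(\alpha)}\le C$, $\|u_k\|_{(\alpha)}\le C$ and $u_k\le1-c$;*

*(d) $\pi_k\le C2^{-kp}$.*

*Proof.* The function $t\mapsto\int_t^\infty\bar F(v|x)dv$ has logarithmic derivative $-1/e(t|x)$ almost everywhere. This is the classical inversion formula (see Hall and Wellner 1981), and it gives the identities in (a). By (E1),

$$\int_y^{y_k}\frac{dt}{e(t|x)}\ge(p-1)k\log2-C,\qquad\int_{y_k}^{y_{k+1}}\frac{dt}{e(t|x)}\ge(p-1)\log\Big(1+\frac1{a+\tau+1}\Big).\tag{16}$$

This proves (a) and the bound $u_k\le1-c$.

By (E2), the oscillation of $\log e_t$ is at most $L$. Thus (15) gives $\|e_y\|_{(\alpha)}\le C$, and $\|1/e_t\|_{(\alpha)}\le C\inf_x\{1/e(t|x)\}$ for all $t\ge0$.

Let $W(x)$ be the integral of $1/e(t|x)$ over any bounded age interval, and let $W_*=\inf_xW(x)$. Integrating the last bound gives $\|W\|_{(\alpha)}\le CW_*$. A further use of (15) yields

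$$\|\mathrm e^{-W}\|_{(\alpha)}\le C(1+W_*)^{\lceil\alpha\rceil}\mathrm e^{-W_*}.$$

The right side is bounded, which completes (c). Taking the interval $[y,y_k]$ and using (16), we get $\|R_k\|_{(\alpha)}\le C(k+1)^{\lceil\alpha\rceil}2^{-k(p-1)}$. Since $s_k=R_k-R_{k+1}$, (b) follows.

Finally, for $y=0$ and $k\ge1$, we have $2^{k-1}\bar F(2^k-1|x)\le s_{k-1}(x)$. So (a) implies (d). ∎

### 5.5. Proof of Theorem 3.2

The classes decrease with $p$, and $p_\alpha<2$, so we may assume $p\le2$. Write $d_1=\lceil\alpha\rceil$.

Since $\alpha\le r+1$, Taylor's formula gives $\|u-P_ju\|\le C2^{-j\alpha}\|u\|_{(\alpha)}$. We also have $b_N(u)\le CN^{-(\alpha\wedge1)}\|u\|_{(\alpha)}$. By Lemma 5.3(c), all terms of (6) other than the sum over $j$ are therefore $O(n^{-\beta})$. It remains to bound $\sum_jB_j^2(y)$.

By (4) and Lemma 5.3,

$$\|\Pi_j\bar s_k\|\le C(k+1)^{d_1}2^{-k(p-1)}\big(2^{-j\alpha}+N^{-(\alpha\wedge1)}\big),\qquad v_k\le C(k+1)^{d_1}2^{k(1-p/2)}.$$

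Set $Q_j=n2^{-j(2\alpha+1)}$. Then

$$B_j(y)\le C2^{-j\alpha}\sum_k(k+1)^{d_1}\min\big\{2^{-k(p-1)},\ 2^{k(1-p/2)}Q_j^{-1/2}\big\}+CN^{-(\alpha\wedge1)}.$$

If $Q_j<1$, the sum over $k$ is bounded. If $Q_j\ge1$, split it at $2^k=Q_j^{1/p}$. It is then at most $CQ_j^{-(p-1)/p}\log^{d_1+1}(2+Q_j)$.

We have $2^{-2j\alpha}=(Q_j/n)^\beta$ and $(J+1)N^{-2(\alpha\wedge1)}=O(n^{-\beta})$. Therefore

$$\sum_{j=0}^JB_j^2(y)\le Cn^{-\beta}\Big(1+\sum_{j:\,Q_j\ge1}Q_j^{\,\beta-2(p-1)/p}\log^{2d_1+2}(2+Q_j)\Big).$$

The $Q_j$ decrease geometrically from $Q_0=n$. If $p>p_\alpha$, the exponent of $Q_j$ is negative and the last sum is bounded. Otherwise, that sum is at most $Cn^{\beta-2(p-1)/p}\log^{2d_1+3}n$. ∎

### 5.6. Proof of the upper bounds in Theorem 3.3

The upper bound in (i) is Theorem 3.2, with $r+1\ge\alpha$. For (ii) and (iii), we use the backward recursion of life tables, with randomised band limits.

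**A recursion.** Fix $y$. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$, and attach an independent copy of $U$ to each observation. Consider the decreasing events

$$E_{-1}=\{Y>y\},\qquad E_k=\{Y-y>2^k-1+2^kU\}\quad(k\ge0).$$

They satisfy $\mathbb P(E_k\mid Y>y,X=x)=2^{-k}s_k(x)$. Let $\rho_k(x)=\mathbb P(E_k\mid E_{k-1},X=x)$. By Lemma 5.3(a),

$$\rho_0=e_y(1-u_0),\qquad\rho_k=\frac{u_{k-1}(1-u_k)}{2(1-u_{k-1})}\quad(k\ge1).$$

Lemma 5.3(c) and (15) show that $\|\rho_k\|_{(\alpha)}\le L'$ for a constant $L'$.

Put $w_k=\rho_0\cdots\rho_{k-1}$, with $w_0=1$, and $g_k=R_k/w_k$. For $k\ge1$, we have $w_k=2^{-(k-1)}s_{k-1}$ and $g_k=2^{k-1}u_{k-1}/(1-u_{k-1})$. Hence, for a constant $C_*$ of the class,

$$g_0=e_y,\qquad g_k=\rho_k(2^k+g_{k+1}),\qquad0\le g_k\le C_*2^k,\qquad w_k\le C2^{-kp}.\tag{17}$$

**Estimation of $\rho_k$.** We use two classical results.

- A ball for the norm $\|\cdot\|_{(\alpha)}$ has a uniform $\delta$-net of log-cardinality at most $C\delta^{-1/\alpha}$, for $0<\delta\le1$ (Kolmogorov and Tikhomirov 1959).
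- Suppose that $m$ i.i.d. responses and a finite class $\mathcal G$ take values in $[0,1]$. For any design law, least squares over $\mathcal G$ has squared $\mathbb L^2$ risk under that law at most twice the squared approximation error plus $C(1+\log|\mathcal G|)/m$ (Györfi, Kohler, Krzyżak and Walk 2002, Theorem 7.1).

Let $m_k$ be the number of observations for which $X\in[0,1]$ and $E_{k-1}$ occurs. On this subsample, regress $\mathbf 1_{E_k}$ on $X$ by least squares over an $m_k^{-\beta/2}$-net of $\{0\le u\le1,\ \|u\|_{(\alpha)}\le L'\}$. Call the result $\hat\rho_k$, with $\hat\rho_k=0$ if $m_k=0$.

Given $m_k$, the subsample is i.i.d., and the risk under its design law is at most $C(1+m_k)^{-\beta}$. That law has density $\bar F_1(\cdot,y)w_k/\lambda_k$, where $\lambda_k=\int_0^1\bar F_1(x,y)w_k(x)dx\le C2^{-kp}$.

The count $m_k$ is binomial with parameters $n$ and $\lambda_k$, so $\mathbb E(1+m_k)^{-1}\le1/(n\lambda_k)$. Jensen's inequality gives

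$$\mathbb E\int_0^1(\hat\rho_k-\rho_k)^2\,\bar F_1(\cdot,y)\,w_k\le C\min(\lambda_k,\ \lambda_k^{1-\beta}n^{-\beta}).$$

With (H1) and (17), this implies

$$\mathbb E\|w_k(\hat\rho_k-\rho_k)\|^2\le C2^{-2kp}\min\{1,(2^{kp}/n)^\beta\}.\tag{18}$$

**The estimator.** Let $k_n=\lfloor\log_2n\rfloor$ and $\hat g_{k_n+1}=0$. For $k=k_n,\dots,0$, set

$$\hat g_k=\min\{\hat\rho_k(2^k+\hat g_{k+1}),\ C_*2^k\}.$$

By (17),

$$|\hat g_k-g_k|\le C2^k|\hat\rho_k-\rho_k|+\rho_k|\hat g_{k+1}-g_{k+1}|.$$

Iterating this inequality gives

$$|\hat g_0-e_y|\le C\sum_{k\le k_n}2^kw_k|\hat\rho_k-\rho_k|+R_{k_n+1}.$$

By Minkowski's inequality, (18) and Lemma 5.3(a),

$$\big(\mathbb E\|\hat g_0-e_y\|^2\big)^{1/2}\le C\sum_{k\ge0}2^{-k(p-1)}\min\{1,(2^{kp}/n)^{\beta/2}\}+Cn^{1-p}.$$

If $p<p_\alpha$, then $p\beta/2>p-1$. The terms increase geometrically until $2^{kp}\asymp n$ and then decrease geometrically, so the sum is $O(n^{-(p-1)/p})$. If $p=p_\alpha$, the sum is $O(n^{-\beta/2}\log n)$.

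Squaring and integrating over $y$ proves the upper bounds in (ii) and (iii). Averaging the estimator over the auxiliary variables removes the randomisation without increasing the risk. ∎

### 5.7. Proof of the lower bounds in Theorem 3.3

**A family of laws.** Let $X$ be uniform on $[0,1]$. Let $S(t)=(1+t/a)^{-p}$, with density $f=-S'$ and MRL $e_*(t)=(a+t)/(p-1)$.

Take a compactly supported orthonormal wavelet $\psi$ of class $C^{\lceil\alpha\rceil}$ (Daubechies 1988), and write $\psi_{jl}=2^{j/2}\psi(2^j\cdot-l)$. Keep only the $\psi_{jl}$ supported in $[0,1]$. There are at least $2^{j-1}$ of them for $j\ge j_0$.

Let $\mathcal J$ be a finite set of levels $j\ge j_0$. Choose amplitudes $\eta_j>0$ with $\sum_j\eta_j\le1/2$. Choose ages $T_j\ge\max(1,\tau)$, any two of which differ by a factor of at least 2. For signs $\sigma_{jl}=\pm1$, set

$$\delta_j=\frac{\eta_j2^{-j/2}}{c_\psi}\sum_l\sigma_{jl}\psi_{jl},\qquad c_\psi=\Big\|\sum_{l\in\mathbb Z}|\psi(\cdot-l)|\Big\|_\infty.$$

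Then $|\delta_j|\le\eta_j$ and $[\delta_j]_\alpha\le C\eta_j2^{j\alpha}$.

With $\chi_1(t)=\min\{(t-1)_+,1\}$ and $\chi_0(t)=(\min\{t-1,2-t\})_+$, define

$$\bar F_\sigma(t|x)=S(t)\Phi(t,x),\qquad\Phi(t,x)=1-\sum_{j\in\mathcal J}\big\{\eta_j\chi_1(t/T_j)+\delta_j(x)\chi_0(t/T_j)\big\}.$$

The function $\Phi$ is nonincreasing in $t$, takes values in $[1/2,1]$, and equals 1 for $t\le\tau$. Thus $\bar F_\sigma$ is a survival function with density at least $f/2$, and (H1) holds. Its MRL is

$$e_\sigma(t|x)=e_*(t)\frac{\Gamma(t,x)}{\Phi(t,x)},\qquad\Gamma(t,x)=\frac{\int_t^\infty S(v)\Phi(v,x)\,dv}{\int_t^\infty S(v)\,dv}.$$

Monotonicity of $\Phi$ gives $1/2\le\Gamma\le\Phi$, so (E1) holds.

The part of $\Gamma(t,\cdot)$ that depends on $x$ is $-\sum_j\gamma_j(t)\delta_j$, where

$$\gamma_j(t)=\frac{\int_t^\infty S(v)\chi_0(v/T_j)\,dv}{\int_t^\infty S(v)\,dv}\le\Big(\frac{a+t}{a+T_j}\Big)^{p-1}\mathbf 1_{\{t\le2T_j\}}.\tag{19}$$

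The $T_j$ are geometrically separated, so $\sum_j\gamma_j(t)\le C$ and $\sum_j\chi_0(t/T_j)\le1$ for all $t$. By (15), condition (E2) holds as soon as $\max_j\eta_j2^{j\alpha}$ is a small enough constant.

**Assouad's argument.** Changing one sign $\sigma_{jl}$ changes the joint density by at most

$$C\eta_j2^{-j/2}|\psi_{jl}(x)|\,f(t)\mathbf 1_{\{t\ge T_j\}}.$$

Here we used $S(t)/T_j\le Cf(t)$ on $[T_j,2T_j]$. The chi-square divergence between the two laws is therefore at most $C\eta_j^22^{-j}T_j^{-p}$. Suppose that

$$n\,\eta_j^22^{-j}T_j^{-p}\le1\qquad(j\in\mathcal J).\tag{20}$$

The Kullback divergence between the two laws of the sample is then bounded. So the sum of the two error probabilities of any test between them is at least some $c>0$ (Tsybakov 2009, Section 2.4).

For $y\le\tau$, we have $\Phi(y,\cdot)=1$. Since the wavelets are orthonormal and have zero mean,

$$\langle e_\sigma(y|\cdot),\psi_{jl}\rangle=-\sigma_{jl}\,c_\psi^{-1}\eta_j2^{-j/2}e_*(y)\gamma_j(y),\qquad\text{with }e_*(y)\gamma_j(y)\ge cT_j^{1-p}.$$

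Average the risk of any estimator over uniformly distributed signs. Apply Bessel's inequality at each age, and then the testing bound to each coefficient. After integration over $y$, this gives

$$\sup_\sigma\mathbb E_\sigma\|\hat e-e_\sigma\|_A^2\ge c\sum_{j\in\mathcal J}\eta_j^2\,T_j^{-2(p-1)}.\tag{21}$$

**Proof of (i)–(iii).** Take $\eta_j=\eta2^{-j\alpha}$, with $\eta$ a small constant, and $T_j=Q_j^{1/p}$, where $Q_j=n2^{-j(2\alpha+1)}$. Then (E2) and (20) hold, and the $j$th term of (21) is

$$\eta^2n^{-\beta}Q_j^{\,\beta-2(p-1)/p}.$$

Let $j_1$ be the largest level with $T_j\ge\max(1,\tau)$. We have $Q_{j_1}\asymp1$ and $j_1\asymp\log n$.

- For (i), take $\mathcal J=\{j_1\}$. The bound is of order $n^{-\beta}$.
- For (ii), take $\mathcal J=\{j_0\}$. The bound is of order $n^{-2(p-1)/p}$.
- For (iii), take $\mathcal J=\{j_0,\dots,j_1\}$. This is allowed because $T_j/T_{j+1}=2^{\alpha+1}\ge2$. Each term equals $\eta^2n^{-\beta}$, so the bound is of order $n^{-\beta}\log n$.

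**Proof of (iv).** Take a single level with $2^j\asymp n^{(p-1)/(\alpha p+p-1)}$. Let $\eta_j=\eta$ be a small constant and $T_j=(n2^{-j})^{1/p}$. Then (20) holds and $T_j^{1-p}\asymp2^{-j\alpha}$.

For $y\le\tau$, (19) gives $[\Gamma(y,\cdot)]_\alpha\le C\eta2^{j\alpha}T_j^{1-p}\le C\eta$, while $\Phi(y,\cdot)=1$. The laws therefore belong to $\mathcal P_\tau(\alpha,p)$ when $\eta$ is small. The bound (21) is of order $2^{-2j\alpha}$, which proves (iv). ∎
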